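# A short convergence proof for a modified subgradient extragradient method, with the sharp step size range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saechou and Kangtunyakarn proposed a subgradient extragradient iteration for a system of general equilibrium problems and two variational inequalities with inverse strongly monotone mappings. Their main theorem asserts that, when a common solution exists and the weights satisfy two control conditions, the iterates converge weakly to a common solution and their projections onto the solution set converge strongly to the same point. We give a short proof, assuming, as one must, that the mappings are defined at the iterates. One lemma places the weak cluster points in all three solution sets, and one inequality gives both convergence statements. The proof covers the stated step sizes $0<\gamma\le\min\{\bar\alpha,\bar\beta\}$, where $\bar\alpha,\bar\beta$ are the monotonicity constants, except for $\gamma=\bar\alpha=\bar\beta$. In that case we show that the original statement is false.

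**KEYWORDS:** subgradient extragradient method, variational inequality, equilibrium problem, demipositivity, quasi-Fejér sequence

## 1 | INTRODUCTION

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $E$ is *$\mu$-inverse strongly monotone*, with $\mu>0$, if
$$\langle Eu-Ew,u-w\rangle\ge\mu\|Eu-Ew\|^2$$
on its domain. Such a mapping is monotone and $1/\mu$-Lipschitz. We write $\operatorname{Fix}(T)$ for the set of fixed points of $T$, and
$$VI(C,E)=\{z\in C:\langle Ez,w-z\rangle\ge0\ \ \forall w\in C\}.$$

The usual hypotheses on an equilibrium bifunction $F:C\times C\to\mathbb R$ are that, for all $x,y,z\in C$,

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these hypotheses, Blum and Oettli [2] showed that for each $r>0$ and $x\in H$ some $z\in C$ satisfies
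$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C. \tag{1}$$
This point is unique (see Lemma 1) and is denoted by $T_r^Fx$. We use their result only to know that the iteration below is defined.

In 1976, Korpelevich [4] introduced the extragradient method, which projects onto $C$ twice in each step. In 2011, Censor, Gibali and Reich [7] showed that the second projection may be taken onto a half-space. In 2013, Kangtunyakarn [8] studied the variational inequality for a convex combination of two inverse strongly monotone mappings. In 2017, Kanzow and Shehu [9] treated Mann iterations whose weights may sum to less than one. Saechou and Kangtunyakarn [1] combined these ideas as follows.

**Algorithm 1.1.** Given mappings $A,B,\overline A,\overline B$ and bifunctions $F,Q$, put
$$G=\gamma\big(\bar a\overline A+(1-\bar a)\overline B\big),\qquad \varphi=T_r^F(I-\lambda A)\,T_r^Q(I-\beta B).$$
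Starting from $x_1\in C$, compute
$$\begin{cases}
y_n=P_C(x_n-Gx_n),\\
Q_n=\{w\in H:\langle x_n-Gx_n-y_n,\,w-y_n\rangle\le0\},\\
t_n=P_{Q_n}(x_n-Gy_n),\\
x_{n+1}=\alpha_nt_n+\beta_n\varphi(x_n).
\end{cases} \tag{2}$$

Theorem 1 of [1] asserts that $\{x_n\}$ converges weakly to a point $z$ of
$$\xi=VI(C,\overline A)\cap VI(C,\overline B)\cap\operatorname{Fix}(\varphi),$$
and that $P_\xi x_n\to z$. Its hypotheses are those of our Theorem 1, apart from two points that need correction.

*Domain.* In [1] the mappings are given on $C$, but $x_{n+1}$ can lie outside $C$. We let them be given on any set $X\supset C$ that contains the iterates. The choice $X=C$ is the setting of [1] whenever its iteration is defined. The choice $X=H$ puts no condition on the iterates. Remark 1 gives a third option.

*Step size.* In [1] the condition is $\gamma\le\min\{\bar\alpha,\bar\beta\}$, where $\bar\alpha,\bar\beta$ are the constants of $\overline A,\overline B$ and $\gamma>0$ is implicit. The assertion is false when $\gamma=\bar\alpha=\bar\beta$ (Example 1). We prove it in all the other cases (Corollary 1). These include $\gamma=\min\{\bar\alpha,\bar\beta\}$ with $\bar\alpha\ne\bar\beta$, where estimate (22) of [1] no longer controls $\|x_n-y_n\|$.

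The proof in [1], the only one of this theorem known to us, follows the standard scheme of Takahashi and Toyoda [5] and of [7]. After a descent estimate, it does the following.

- It applies Opial's property to $\varphi$ and to $P_C(I-G)$, which must first be known to be nonexpansive.
- It separates the two variational inequalities by an intersection lemma from [8].
- It applies Opial's property once more to show that the weak cluster point is unique.
- It argues that $\{P_\xi x_n\}$ is Cauchy, and then identifies the two limits.

The Cauchy argument [1, Lemma 11] also has a gap, since it infers a geometric rate from the mere convergence of successive differences to zero. For the relevant quasi-Fejér theory, see Combettes [6].

Our proof needs none of these four items. We keep in the descent estimate the term $\langle Gy_n,y_n-p\rangle$, $p\in\xi$, which [1] discards. This leads to $\langle Ey_n,y_n-p\rangle\to0$ for each of $E=\overline A$, $\overline B$, $I-\varphi$, so a single short lemma handles all three constraints. We then show directly that $P_\xi x_n$ converges strongly to *any* given weak cluster point, which proves both conclusions at once.

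The underlying ideas are known, and our contribution is to combine them so that the steps above drop out.

- Lemma 2(a) is Minty's lemma [10]. Lemma 2(b) is a variational inequality form of Bruck's demipositivity [11]; see also [12, Proposition 46].
- Lemma 3 is the estimate of [7] with one more term retained. We derive it from the identity behind the hybrid proximal extragradient method of Solodov and Svaiter [13]; see [14, Lemma 2.9].
- Step 3 adapts the asymptotic center description of the projections of a Fejér monotone sequence; see [15, Proposition 11.18] and [16, Fact 3.3].

Section 2 proves three lemmas and Section 3 proves the theorem. Section 4 returns to the equilibrium system, and Section 5 shows that the step size range is sharp.

## 2 | PRELIMINARIES

The arrows $\rightharpoonup$ and $\to$ denote weak and strong convergence. Bounded sequences in $H$ have weakly convergent subsequences. A nonempty closed convex set $K$ is weakly closed, $P_K$ is nonexpansive, and for $y\in K$,
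$$y=P_Kx\iff\langle x-y,w-y\rangle\le0\quad\forall w\in K. \tag{3}$$
For weights $\theta_i\ge0$ with sum $1$, expanding the squares gives
$$\Big\|\sum_i\theta_iw_i\Big\|^2=\sum_i\theta_i\|w_i\|^2-\sum_{i<j}\theta_i\theta_j\|w_i-w_j\|^2. \tag{4}$$

The first lemma collects standard facts (see [3, 15]) that turn the fixed point constraint into a third variational inequality.

**Lemma 1.** Let $C\subset X\subset H$, let $A,B:X\to H$ be $a$- and $b$-inverse strongly monotone, and let $F,Q$ satisfy (A1)–(A4). Let $r>0$, $0<\lambda\le2a$ and $0<\beta\le2b$. Then $\varphi:X\to C$ is nonexpansive, $I-\varphi$ is $\frac12$-inverse strongly monotone, and $\operatorname{Fix}(\varphi)=VI(C,I-\varphi)$.

*Proof.* Let $z,z'$ satisfy (1) for $x,x'$. Test each inequality at the other point, add, and use (A2). This gives $\|z-z'\|^2\le\langle z-z',x-x'\rangle$, so $T_r^F$ is single-valued and nonexpansive. The same holds for $T_r^Q$.

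For $s>0$, expanding $\|(u-w)-s(Eu-Ew)\|^2$ shows that $I-sE$ is nonexpansive if and only if $E$ is $\frac s2$-inverse strongly monotone. Hence $I-\lambda A$, $I-\beta B$ and $\varphi$ are nonexpansive, and $I-\varphi$ is $\frac12$-inverse strongly monotone.

If $z\in VI(C,I-\varphi)$, the test point $w=\varphi(z)$ gives $z=\varphi(z)$. The converse is immediate. □

**Lemma 2.** Let $E:C\to H$ be $\mu$-inverse strongly monotone.

(a) $VI(C,E)=\{z\in C:\langle Ew,w-z\rangle\ge0\ \ \forall w\in C\}$. In particular, this set is closed and convex.

(b) Let $p\in VI(C,E)$ and $\{y_n\}\subset C$. Then $\langle Ey_n,y_n-p\rangle\ge0$. If these numbers tend to $0$, every weak cluster point of $\{y_n\}$ lies in $VI(C,E)$.

*Proof.* (a) Monotonicity gives the inclusion $\subset$. For the converse, replace $w$ by $z+s(w-z)$, divide by $s$, and let $s\downarrow0$.

(b) Since $\langle Ep,y_n-p\rangle\ge0$, we have $\langle Ey_n,y_n-p\rangle\ge\mu\|Ey_n-Ep\|^2\ge0$. If the left side tends to $0$, then $Ey_n\to Ep$, and for each $w\in C$,
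$$\langle Ew,w-y_n\rangle\ge\langle Ey_n,w-y_n\rangle=\langle Ey_n,w-p\rangle-\langle Ey_n,y_n-p\rangle\longrightarrow\langle Ep,w-p\rangle\ge0.$$
So every weak cluster point $z$ lies in $C$ and satisfies $\langle Ew,w-z\rangle\ge0$. Now apply (a). □

**Lemma 3.** Let $G$ be $k$-Lipschitz and let $x_n,y_n,t_n$ be as in (2). Then $\|t_n-y_n\|\le k\|x_n-y_n\|$, and for every $p\in C$,
$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-k^2)\|x_n-y_n\|^2-2\langle Gy_n,y_n-p\rangle.$$

*Proof.* By (3) and the definition of $Q_n$, we have $y_n=P_{Q_n}(x_n-Gx_n)$. Hence
$$\|t_n-y_n\|\le\|Gx_n-Gy_n\|\le k\|x_n-y_n\|.$$
Put $v=x_n-Gx_n-y_n$. The set $Q_n$ is a half-space with outer normal $v$, or is $H$ if $v=0$. In both cases $t_n=x_n-Gy_n-sv$ for some $s\ge0$. Since $\langle v,y_n-p\rangle\ge0$ by (3),
$$\langle x_n-t_n,y_n-p\rangle\ge\langle Gy_n,y_n-p\rangle.$$
Insert these two bounds into the identity
$$\|t_n-p\|^2-\|x_n-p\|^2=\|t_n-y_n\|^2-\|x_n-y_n\|^2-2\langle x_n-t_n,y_n-p\rangle.\qquad\square$$

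## 3 | MAIN RESULTS

**Theorem 1.** Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $C\subset X\subset H$. Let $A,B,\overline A,\overline B:X\to H$ be inverse strongly monotone with constants $a,b,\bar\alpha,\bar\beta$, and let $F,Q:C\times C\to\mathbb R$ satisfy (A1)–(A4). Let $r>0$, $0<\lambda\le2a$, $0<\beta\le2b$ and $\bar a\in(0,1)$, and suppose that
$$0<k<1,\qquad\text{where}\quad k=\gamma\Big(\frac{\bar a}{\bar\alpha}+\frac{1-\bar a}{\bar\beta}\Big). \tag{5}$$
Assume that $\xi=VI(C,\overline A)\cap VI(C,\overline B)\cap\operatorname{Fix}(\varphi)\ne\emptyset$. Let $\{x_n\}\subset X$ be generated by (2), where $\alpha_n,\beta_n\ge0$, $\alpha_n+\beta_n\le1$, and

(i) $0<c\le\beta_n\le d<1$ for all $n$;

(ii) $\sum_{n=1}^\infty(1-\alpha_n-\beta_n)<\infty$.

Then there is $z\in\xi$ such that $x_n\rightharpoonup z$ and $P_\xi x_n\to z$.

*Proof.* The mapping $G$ is $k$-Lipschitz. By Lemma 1, $\xi$ is the intersection of the sets $VI(C,E)$ for the three inverse strongly monotone mappings $E=\overline A,\ \overline B,\ I-\varphi$. By Lemma 2(a) it is closed and convex, so $P_\xi$ is defined. Put
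$$\delta_n=1-\alpha_n-\beta_n,\qquad\rho_n=\sum_{j\ge n}\delta_j,\qquad V_n(p)=\|x_n-p\|^2+\rho_n\|p\|^2.$$
By (ii), $\delta_n\to0$ and $\rho_n\to0$.

**Step 1.** *For each $p\in\xi$, the sequence $\{V_n(p)\}$ is nonincreasing.*

The point $x_{n+1}$ is the convex combination of $t_n$, $\varphi(x_n)$ and $0$ with weights $\alpha_n,\beta_n,\delta_n$. By (4), Lemma 3 and $\|\varphi(x_n)-p\|\le\|x_n-p\|$,
$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\alpha_n\|t_n-p\|^2+\beta_n\|\varphi(x_n)-p\|^2+\delta_n\|p\|^2-\alpha_n\beta_n\|t_n-\varphi(x_n)\|^2\\
&\le\|x_n-p\|^2+\delta_n\|p\|^2-\alpha_ne_n,
\end{aligned}$$
where
$$e_n=(1-k^2)\|x_n-y_n\|^2+\beta_n\|t_n-\varphi(x_n)\|^2+2\gamma\bar a\langle\overline Ay_n,y_n-p\rangle+2\gamma(1-\bar a)\langle\overline By_n,y_n-p\rangle.$$
All four terms of $e_n$ are nonnegative, by (5) and Lemma 2(b). Thus
$$V_{n+1}(p)\le V_n(p)-\alpha_ne_n\le V_n(p). \tag{6}$$
In particular, $\{x_n\}$ is bounded and $\lim_n\|x_n-p\|^2=\lim_nV_n(p)$ exists.

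**Step 2.** *Every weak cluster point of $\{x_n\}$ lies in $\xi$.*

Fix $p\in\xi$. By (6), $\alpha_ne_n\to0$. Since $\liminf\alpha_n\ge1-d>0$, each of the four terms of $e_n$ tends to $0$. As $\beta_n\ge c$, the first two give $x_n-y_n\to0$ and
$$\|y_n-\varphi(y_n)\|\le\|y_n-t_n\|+\|t_n-\varphi(x_n)\|+\|x_n-y_n\|\to0,$$
where Lemma 3 bounds $\|y_n-t_n\|$. Since $\{y_n\}$ is bounded, this and the last two terms give
$$\langle Ey_n,y_n-p\rangle\to0\qquad\text{for }E=\overline A,\ \overline B,\ I-\varphi.$$
The sequences $\{x_n\}$ and $\{y_n\}$ have the same weak cluster points, and Lemma 2(b) places them in $\xi$.

**Step 3.** *If $z$ is any weak cluster point of $\{x_n\}$, then $P_\xi x_n\to z$.*

By Steps 1 and 2, $z\in\xi$ and $\ell=\lim_n\|x_n-z\|^2$ exists. The sequence $p_n=P_\xi x_n$ is bounded, because $P_\xi$ is nonexpansive. For $m\ge n$, Step 1 and $\|x_n-p_n\|\le\|x_n-z\|$ give
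$$\|x_m-p_n\|^2\le V_m(p_n)\le V_n(p_n)\le\|x_n-z\|^2+\rho_n\|p_n\|^2.$$
The left side equals $\|x_m-z\|^2+2\langle x_m-z,z-p_n\rangle+\|z-p_n\|^2$. Keep $n$ fixed and let $m\to\infty$ along a subsequence with $x_m\rightharpoonup z$. We obtain
$$\|z-p_n\|^2\le\|x_n-z\|^2-\ell+\rho_n\|p_n\|^2, \tag{7}$$
and the right side tends to $0$ as $n\to\infty$.

The bounded sequence $\{x_n\}$ therefore has exactly one weak cluster point, namely $z=\lim_nP_\xi x_n$. Hence $x_n\rightharpoonup z$. □

**Corollary 1** ([1, Theorem 1], corrected)**.** Theorem 1 holds with (5) replaced by $0<\gamma\le\min\{\bar\alpha,\bar\beta\}$, provided that $\gamma,\bar\alpha,\bar\beta$ are not all equal.

*Proof.* The numbers $\gamma/\bar\alpha$ and $\gamma/\bar\beta$ lie in $(0,1]$ and are not both $1$. Since $\bar a\in(0,1)$, their convex combination $k$ lies in $(0,1)$. □

*Remark 1.* Suppose that the mappings are given only on $C$ and the iterates may leave $C$. One can then use $G\circ P_C$ and $\varphi\circ P_C$ in (2), which changes nothing while $x_n\in C$. Theorem 1 and its proof remain valid for this iteration. Indeed, at points outside $C$ we used only that $G$ is $k$-Lipschitz and that $\varphi$ is nonexpansive.

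## 4 | APPLICATION

The system of general equilibrium problems of [1] asks for $(x^*,y^*)\in C\times C$ such that, for all $w\in C$,
$$\begin{cases}
F(x^*,w)+\frac1r\langle w-x^*,\,x^*-y^*+\lambda Ay^*\rangle\ge0,\\
Q(y^*,w)+\frac1r\langle w-y^*,\,y^*-x^*+\beta Bx^*\rangle\ge0.
\end{cases} \tag{8}$$

**Corollary 2.** Under the hypotheses of Theorem 1, let $z$ be the weak limit of $\{x_n\}$. Then $\big(z,\,T_r^Q(I-\beta B)z\big)$ solves (8).

*Proof.* By (1), the system says that $x^*=T_r^F(I-\lambda A)y^*$ and $y^*=T_r^Q(I-\beta B)x^*$. The given pair satisfies both equations because $z=\varphi(z)$. □

The choice $A=B=0$ gives [1, Theorem 2]. The choice $F=Q=0$, for which $T_r^F=T_r^Q=P_C$, gives [1, Theorem 4]. Both carry the same corrections concerning the domain and the step size.

## 5 | NUMERICAL EXAMPLE

**Example 1.** Fix any $\bar\alpha,\bar\beta>0$, $\bar a\in(0,1)$ and $\gamma\in\mathbb R$, and define $k$ by the formula in (5). Take
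$$H=X=C=\mathbb R,\qquad A=B=0,\qquad F=Q=0,\qquad\overline Ax=x/\bar\alpha,\qquad\overline Bx=x/\bar\beta,$$
with $\alpha_n=\beta_n=\frac12$ and $x_1=1$. Then $\varphi=I$, $G=kI$ and $\xi=\{0\}$. Every hypothesis of Theorem 1 holds, except possibly $0<k<1$. In (2) we find $y_n=(1-k)x_n$, $Q_n=\mathbb R$ and $t_n=(1-k+k^2)x_n$, so
$$x_n=\Big(1-\frac{k(1-k)}2\Big)^{n-1}.$$
If $k\le0$ or $k\ge1$, then $x_n\ge1$ for all $n$, and $\{x_n\}$ does not converge to a point of $\xi$.

**TABLE 1** Example 1 with $\bar\alpha=1$ and $\bar a=\frac12$

| $\bar\beta$ | $\gamma$ | $k$ | $x_n$ | Converges to $0$ |
|---|---|---|---|---|
| $1$ | $1/2$ | $1/2$ | $(7/8)^{n-1}$ | yes |
| $2$ | $1$ | $3/4$ | $(29/32)^{n-1}$ | yes |
| $1$ | $1$ | $1$ | $1$ | no |
| $1$ | $3/2$ | $3/2$ | $(11/8)^{n-1}$ | no |

The third row satisfies every hypothesis of [1, Theorem 1], so the exception in Corollary 1 is necessary. The last two rows also show that the range $\gamma\in(0,2\bar\alpha)$ in [1, Corollary 1] must be reduced to $(0,\bar\alpha)$.

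## Conclusion

1. Under the hypotheses of Theorem 1, the descent inequality (6) and Lemma 2 place the weak cluster points in $\xi$, and (7) gives both weak convergence of $\{x_n\}$ and strong convergence of $\{P_\xi x_n\}$.
2. Condition (5) describes exactly those values of $\gamma,\bar a,\bar\alpha,\bar\beta$ for which the conclusion holds for all data satisfying the other hypotheses.
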